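# A Short Consistency Proof for Sparse Bayesian Partially Identified Models

Claude

*Autonomous unpublished manuscript*

**Summary.** Sequence count data determine log-fold changes only up to a common shift. Gu, Chiaromonte and Silverman (2025) estimate this shift by a kernel mode, and their main theorem states that the resulting posterior mean is consistent as sequencing depth and the number of taxa grow. Their argument passes through the maximum theorem, the continuous mapping theorem, and Parzen's uniform consistency theorem. We give a self-contained proof that needs neither continuity of the mode estimator nor convergence of the density estimate. One application of the Cauchy–Schwarz inequality handles sequencing error and variation among taxa together, and two moments of the Beta distribution handle the Dirichlet posterior. The proof retains the original bandwidth conditions, allows ties in the mode, and controls all taxa simultaneously.

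**Key words:** Consistency; Kernel mode; Partial identification; Sequence count data.

## 1. Introduction

Microbiome and gene expression studies often ask how much each taxon or gene changes between two conditions. Sequencing measures proportions, so it leaves one number undetermined: the change in total abundance. Scale-Reliant Inference (Nixon et al., 2022) describes this number by a scale model and combines it with a posterior for the proportions. The result is called a Scale Simulation Random Variable (SSRV).

The missing number can be recovered if the most typical log-fold change is zero, since it is then minus the mode of the compositional log-fold changes. Zhou et al. (2022) use this principle to correct regression coefficients. Gu, Chiaromonte and Silverman (2025), hereafter GCS, apply it to every posterior draw. Their Theorem 1 states that the posterior mean of this *Sparse SSRV* is consistent.

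This article gives a simpler proof of that theorem. First, we bound the error of the estimated shift by an inequality that holds for every posterior draw, however noisy. Second, because the bound is linear in the noise, we can average it over the posterior directly. Third, we bound the average noise using only the mean and the mean reciprocal of a Beta variable. No lemma of GCS and no theorem on density or mode estimation is invoked.

Section 2 describes the model, and Section 3 reviews earlier arguments and the ideas we borrow. Section 4 states the results, and Section 5 discusses their scope. Supplementary Section 1 contains the whole proof of the theorem. Supplementary Section 2 treats a side question about the order of limits.

## 2. An Overview of Sparse SSRVs

Let $W$ be a $D\times N$ matrix of positive abundances, for $D$ taxa in $N$ samples. Its scale is $W_n^\perp=\sum_d W_{dn}$ and its composition is $W^\parallel_{dn}=W_{dn}/W^\perp_n$. Labels $x_n\in\{0,1\}$ divide the samples into two nonempty groups. The log-fold change of taxon $d$ is

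$$\theta_d=\operatorname*{mean}_{n:x_n=1}\log W_{dn}-\operatorname*{mean}_{n:x_n=0}\log W_{dn}.$$

The same contrast applied to $W^\parallel$ and $W^\perp$ defines a vector $\theta^\parallel$ and a scalar $\theta^\perp$, with

$$\theta=\theta^\parallel+\theta^\perp\mathbf 1_D .$$

Stars denote true values, and $w_{dn}$ abbreviates the true proportion $W^{\parallel,*}_{dn}$.

**Measurement model.** Given the truth, the counts satisfy $Y_{\cdot n}\sim\text{Multinomial}(\lambda_n,w_{\cdot n})$. We write $\lambda=\min_n\lambda_n$. Independent Dirichlet priors with parameter $\alpha>0$ give

$$W^\parallel_{\cdot n}\mid Y\sim\text{Dirichlet}(Y_{\cdot n}+\alpha\mathbf 1_D).\tag{1}$$

**Scale model.** Let $\phi$ be the standard normal density. For $\eta\in\mathbb R^D$ and a bandwidth $h>0$, put

$$p_D(t;\eta)=\frac1{Dh}\sum_{d=1}^D\phi\Big(\frac{t-\eta_d}{h}\Big).$$

Let $\psi(\eta)$ maximize $p_D(\cdot\,;\eta)$ over an interval $I=[t_l,t_u]$ of finite length $L$, with ties broken by any measurable rule. The scale model makes $\theta^\perp$ independent of $Y$ given $\theta^\parallel$, with

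$$\mathbb E[\theta^\perp\mid\theta^\parallel]=-\psi(\theta^\parallel).\tag{2}$$

We write $\mathbb E_Y$ and $P_Y$ for integration against the posterior, with the data and the truth held fixed. Unconditional $\mathbb E$ and $P$ refer to the law of $(W^*,Y)$. By (2), the Bayes estimator is

$$\bar\theta=\mathbb E_Y[\theta]=\mathbb E_Y\big[\theta^\parallel-\psi(\theta^\parallel)\mathbf 1_D\big].\tag{3}$$

The last expectation is finite, since $\psi$ is bounded and the logarithm of a Beta variable is integrable.

## 3. Reviewing Existing Arguments

The only earlier proof of the theorem that we know is that of GCS. It shows that Dirichlet draws converge, transfers this convergence to $\theta^\parallel$ and then to $\psi(\theta^\parallel)$, and finally cites Theorem 3A of Parzen (1962). Three of its steps can be removed.

**Continuity of the mode estimator.** GCS obtain continuity of $\psi$ from the maximum theorem, which requires a unique maximizer. Uniqueness can fail. If $\eta=(-a,a)$ with $a>h$ and $I$ is symmetric about zero, then $p_D$ is even and has a strict local minimum at zero, so its maximizers come in pairs. This route therefore needs a further argument about ties. We use only the fact that $p_D$ is at least as large at $\psi$ as at the true mode.

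**Passing from draws to means.** The lemmas of GCS give convergence in probability of posterior draws of $\theta^\parallel$, whereas the theorem concerns their mean. Since the logarithm is unbounded, an integrability argument must be added. We bound the posterior mean error from the start, so there is no separate step for draws.

**Uniform convergence of the density estimate.** Parzen (1962) proves that $p_D$ converges uniformly to the true density, using its Fourier representation, and deduces convergence of the mode. Nadaraya (1965) instead integrates by parts and bounds the uniform error of the empirical distribution function. Chacón (2020) surveys later work. Our proof compares the smoothed true density at just two points and never compares $p_D$ with the true density.

**Borrowed ideas.** Our ingredients are classical.

- Viewing a kernel estimate as a sample mean in a Hilbert space is standard (Smola et al., 2007; Kim and Scott, 2012).
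- Bounding a linear functional of such a mean by Cauchy–Schwarz is also standard (for example, Bartlett and Mendelson, 2002).
- Our variance bound is the counterpart of Parzen's bound for the empirical characteristic function.
- Comparing a maximizer with the truth, and then using a gap in the population criterion, is the usual argument for M-estimators (van der Vaart, 1998, Theorem 5.7).

Our contribution is to apply these ideas directly to a noisy posterior draw, which replaces the chain of limit theorems with one inequality.

## 4. Consistency of Sparse SSRVs

### 4.1 Assumptions and Main Result

Throughout, $D\ge2$, and $N$, the labels, $\alpha$ and $I$ are fixed. The law of $W^*$ does not depend on the sequencing depths. Besides (1) and (2), we assume the following.

- **(A1) Sparse system.** The $\theta^*_d$ are independent with a continuous density $g$, not depending on $D$, whose maximum is attained only at $0$. Moreover, $-\theta^{\perp,*}\in I$.
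- **(A2) Bandwidth.** As $D\to\infty$, $h=h(D)\to0$ and $Dh^2\to\infty$.

Condition (A2) is that of GCS. In place of (A1), they take the $\theta^{\parallel,*}_d$ to be independent with a uniformly continuous density $g^\parallel$ whose unique mode is $-\theta^{\perp,*}\in I$. This implies (A1), with $g(t)=g^\parallel(t-\theta^{\perp,*})$. Our formulation also allows the true shift to be random and to depend on $D$.

As in the proof of GCS, limits are taken first in $\lambda$ and then in $D$. Thus $X\xrightarrow{p}0$ means

$$\lim_{D\to\infty}\limsup_{\lambda\to\infty}P(|X|>\varepsilon)=0\qquad\text{for every }\varepsilon>0.$$

GCS do not name a norm. We use the maximum norm, which controls every coordinate at once.

**Theorem 1** (GCS, Theorem 1). *Under (A1) and (A2),*

$$\|\bar\theta-\theta^*\|_\infty\xrightarrow{p}0 .$$

Their corollary on the full posterior follows from the same bound.

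**Corollary 1.** *Suppose also that $V=\operatorname{Var}(\theta^\perp\mid\theta^\parallel)$ vanishes, in the sense that $P_Y(V>\delta)\xrightarrow{p}0$ for every $\delta>0$. Then, for every $\varepsilon>0$,*

$$P_Y(\|\theta-\theta^*\|_\infty>\varepsilon)\xrightarrow{p}0 .$$

### 4.2 Joint Growth of Depth and Dimension

The depth may also grow together with $D$, but not at an arbitrary rate. The next result is not needed for Theorem 1.

**Proposition 1.** *Assume (A1) and (A2), let the depths depend on $D$, and put $T=\sum_{d,n}(\lambda_nw_{dn})^{-1}$. As $D\to\infty$:*

*(a) If $T/h^4\to0$ in probability, then $\|\bar\theta-\theta^*\|_\infty\to0$ in probability.*

*(b) If $\max_n\lambda_n=o(D)$, then $P(\|\bar\theta-\theta^*\|_\infty>\varepsilon)\to1$ for some $\varepsilon>0$.*

## 5. Discussion

The proof explains the bandwidth condition. An average of $D$ independent unit vectors fluctuates by at most $D^{-1/2}$ in root mean square, while the advantage of the true mode over a distant point is of order $h$ on the same scale. The condition $Dh^2\to\infty$ says that the advantage dominates.

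Independence enters only through this variance, so pairwise independence of the $\theta^*_d$ would suffice. The Dirichlet model enters Theorem 1 only through Lemma 1, so any measurement model satisfying that lemma could replace it.

We have not sought the weakest bandwidth condition. For directly observed data, Romano (1988) proves consistency of the kernel mode when $h\to0$ and $Dh/\log D\to\infty$. We also do not verify the variance hypothesis of Corollary 1 for any particular scale model.

## Supplementary Section 1. Lemmas and Proofs

For a posterior draw $\theta^\parallel$, denote the errors in composition and in the mode by

$$\xi=\theta^\parallel-\theta^{\parallel,*},\qquad U=\psi(\theta^\parallel)+\theta^{\perp,*}.$$

Both $\psi(\theta^\parallel)$ and $-\theta^{\perp,*}$ lie in $I$, so $|U|\le L$. By (3),

$$\bar\theta-\theta^*=\mathbb E_Y[\xi-U\mathbf 1_D].\tag{4}$$

Lemma 1 controls $\xi$, and Lemma 2 controls $U$.

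**Lemma 1.** *For fixed $D$, the quantity $R=\mathbb E_Y\|\xi\|_\infty$ tends to $0$ in probability as $\lambda\to\infty$.*

*Proof.* Each $\xi_d$ is a linear combination of the variables $\log(W^\parallel_{dn}/w_{dn})$, with squared coefficients summing to at most $2$. Hence

$$R^2\le\sum_d\mathbb E_Y\xi_d^2\le2\sum_{d,n}\mathbb E_Y\log^2(W^\parallel_{dn}/w_{dn}).\tag{5}$$

Fix $d$ and $n$, and put $w=w_{dn}$, $a=Y_{dn}+\alpha$ and $A=\lambda_n+D\alpha$. Under the posterior, $W^\parallel_{dn}$ is $\text{Beta}(a,A-a)$. Its mean is $a/A$, and for $a>1$ its reciprocal has mean $(A-1)/(a-1)$. The inequality $z^2\le e^z+e^{-z}-2$ therefore gives, for $a>1$,

$$\mathbb E_Y\log^2(W^\parallel_{dn}/w)\le\frac{a}{Aw}+\frac{(A-1)w}{a-1}-2.\tag{6}$$

We have $\mathbb E(Y_{dn}/\lambda_n-w)^2\le1/\lambda_n$, so $Y_{dn}/\lambda_n\to w>0$ in probability. Thus $P(a>1)\to1$, and the right side of (6) tends in probability to $1+1-2=0$. The sum in (5) has a fixed number of terms, so the lemma follows. ∎

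Let $g_h(u)=\int g(u+hz)\phi(z)\,dz$ be the smoothed true density. The next lemma says that it cannot be much lower at $U$ than at $0$.

**Lemma 2.** *There is a random variable $S\ge0$, determined by $\theta^*$ and $h$, with $\mathbb ES^2\le1/D$, such that for every value of $\theta^\parallel$,*

$$g_h(0)-g_h(U)\le\frac Sh+\frac{\|\xi\|_\infty}{h^2}.$$

*Proof.* In $L^2(\mathbb R)$, let $v_t(z)=\{2/(\pi h^2)\}^{1/4}e^{-(z-t)^2/h^2}$. Completing the square gives

$$\langle v_s,v_t\rangle=e^{-(s-t)^2/(2h^2)}.\tag{7}$$

In particular $\|v_t\|=1$, and $\|v_s-v_t\|\le|s-t|/h$ because $1-e^{-y}\le y$. Define

$$m(\eta)=\frac1D\sum_dv_{\eta_d},\qquad\mu(z)=\mathbb E\,v_{\theta_1^*}(z),\qquad S=\|m(\theta^*)-\mu\|.$$

For each $z$, the value $m(\theta^*)(z)$ is an average of $D$ independent copies of $v_{\theta^*_1}(z)$. Hence

$$\mathbb ES^2=\frac1D\int\operatorname{Var}\{v_{\theta^*_1}(z)\}\,dz\le\frac1D\,\mathbb E\|v_{\theta^*_1}\|^2=\frac1D .$$

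By (7) and Fubini's theorem,

$$\langle v_t,m(\eta)\rangle=\sqrt{2\pi}\,h\,p_D(t;\eta),\qquad\langle v_t,\mu\rangle=\sqrt{2\pi}\,h\,g_h(t).$$

Since $-\theta^{\perp,*}\in I$, the definition of $\psi$ gives $p_D(\psi(\theta^\parallel);\theta^\parallel)\ge p_D(-\theta^{\perp,*};\theta^\parallel)$. Adding $\theta^{\perp,*}$ to every argument turns this into $p_D(U;\theta^*+\xi)\ge p_D(0;\theta^*+\xi)$. Equivalently, $\langle v_0-v_U,m(\theta^*+\xi)\rangle\le0$. The Cauchy–Schwarz and triangle inequalities now give

$$
\begin{aligned}
\sqrt{2\pi}\,h\,\{g_h(0)-g_h(U)\}&=\langle v_0-v_U,\ \mu\rangle\\
&\le\langle v_0-v_U,\ \mu-m(\theta^*+\xi)\rangle\\
&\le2\big(S+\|\xi\|_\infty/h\big).
\end{aligned}
$$

Since $2<\sqrt{2\pi}$, the lemma follows. ∎

We can now prove the two results of Section 4.1.

*Proof of Theorem 1.* Fix $\varepsilon>0$. By continuity and uniqueness of the mode,

$$2\gamma:=g(0)-\max_{\varepsilon\le|t|\le L+\varepsilon}g(t)>0 .$$

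For $2\varepsilon\le|u|\le L$, splitting the integral that defines $g_h(u)$ at $h|z|=\varepsilon$ gives

$$g_h(u)\le g(0)-2\gamma+g(0)\int_{h|z|>\varepsilon}\phi(z)\,dz .$$

As $h\to0$, the last term vanishes, and $g_h(0)\to g(0)$ by bounded convergence. So for all $D$ beyond a nonrandom threshold, $g_h(0)-g_h(u)\ge\gamma$ for every such $u$.

For these $D$, every posterior draw satisfies

$$|U|\le2\varepsilon+\frac L\gamma\Big(\frac Sh+\frac{\|\xi\|_\infty}{h^2}\Big).$$

Indeed, if $|U|\ge2\varepsilon$, then Lemma 2 makes the second term at least $L\ge|U|$. Averaging over the posterior and using (4), we obtain

$$\|\bar\theta-\theta^*\|_\infty\le\Delta:=\mathbb E_Y\|\xi-U\mathbf 1_D\|_\infty\le2\varepsilon+\frac{LS}{\gamma h}+\Big(1+\frac{L}{\gamma h^2}\Big)R.\tag{8}$$

By Lemma 1, the last term tends to $0$ in probability as $\lambda\to\infty$. Markov's inequality for $S^2$ then gives

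$$\limsup_{\lambda\to\infty}P(\Delta>4\varepsilon)\le\frac{L^2}{\gamma^2\varepsilon^2\,Dh^2},$$

which tends to $0$ as $D\to\infty$ by (A2). Thus $\Delta\xrightarrow{p}0$, and the theorem follows. ∎

*Proof of Corollary 1.* We have $\theta-\theta^*=(\xi-U\mathbf 1_D)+\{\theta^\perp+\psi(\theta^\parallel)\}\mathbf 1_D$. Given $\theta^\parallel$, the term in braces has mean $0$ and variance $V$. The inequalities of Markov and Chebyshev give, for every $\delta>0$,

$$P_Y(\|\theta-\theta^*\|_\infty>2\varepsilon)\le\Delta/\varepsilon+P_Y(V>\delta)+\delta/\varepsilon^2 .$$

The first two terms tend to $0$ in probability, and $\delta$ is arbitrary. ∎

## Supplementary Section 2. Details for Joint Growth

*Proof of Proposition 1(a).* By (8), it suffices to show that $R/h^2\to0$ in probability. In the notation of (6), put $r_{dn}=(a-1)/(Aw)$ and $Q=\sum_{d,n}(r_{dn}-1)^2$.

If $Q\le1/4$, then every $r_{dn}\ge1/2$. In that case $a>1$, and the right side of (6) is at most

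$$\frac{(r_{dn}-1)^2}{r_{dn}}+\frac1{\lambda_nw}.$$

Hence (5) gives $R^2\le4Q+2T$ on the event $Q\le1/4$.

The binomial mean and variance give

$$\mathbb E[(r_{dn}-1)^2\mid W^*]=\frac{\lambda_nw(1-w)+(\alpha-1-D\alpha w)^2}{(Aw)^2}\le\frac1{\lambda_nw}+\frac{2(\alpha-1)^2}{(\lambda_nw)^2}+\frac{2\alpha^2D^2}{\lambda_n^2}.$$

Since $\sum_dw_{dn}=1$, we have $\sum_d1/w_{dn}\ge D^2$, and so $\sum_nD^2/\lambda_n\le T$. Summing the last display over $d$ and $n$ therefore yields

$$\mathbb E[Q\mid W^*]\le T+cT^2,\qquad c=2(\alpha-1)^2+2\alpha^2 .$$

For every $\delta>0$, the conditional Markov inequality and bounded convergence give

$$P(Q>\delta h^4)\le\mathbb E\min\Big\{1,\frac{T+cT^2}{\delta h^4}\Big\}\to0 .$$

Thus $P(Q\le1/4)\to1$, and $R^2/h^4\to0$ in probability. ∎

*Proof of Proposition 1(b).* At most $\sum_n\lambda_n=o(D)$ taxa receive any reads. By (1) and (3), all the remaining taxa share the same value of $\bar\theta_d$.

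Since $g$ is positive near $0$, there is an $\varepsilon>0$ such that both $(-\infty,-\varepsilon)$ and $(\varepsilon,\infty)$ have positive probability under $g$. With probability tending to one, each of these sets contains a fixed positive fraction of the $\theta_d^*$, and hence the log-fold change of some taxon with no reads. The common estimate misses one of these two values by more than $\varepsilon$. ∎
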